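\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Split}{\mathsf{Split}}
\newcommand{\Extract}{\mathsf{Extract}}
\newcommand{\one}{\mathbf 1}

\title{Propagated Spectral Targeting:\\ Estimating $\lambda$-GARCH Models from Linearly Many Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that volatility spillovers can remove the curse of dimensionality from orthogonal GARCH models. We propose an estimator of the $\lambda$-GARCH model that starts from one isolated sample eigenvector and uses each eigenvector it has found as an instrument for its neighbours in the spillover network. If the network is connected, $T\ge Cp$ observations and $O(p)$ eigendecompositions give all $p$ eigenvectors at the minimax rate $\sqrt{p/T}$, with no logarithmic loss. The network is unknown, the other eigenvalues may coincide, and moments of any order above four suffice. The spillover coefficients and conditional covariance matrices are recovered as well. In contrast, spectral targeting, with or without eigenvalue shrinkage, forecasts no better than a constant matrix when $T\log p=o(p^2)$. For spillovers of size $s$, order $p/s^2$ observations suffice. A low-degree lower bound matches this up to logarithms for $s\ge p^{-1/2}$.
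\end{abstract}

\noindent\textbf{Keywords:} High-dimensional asymptotics, Multivariate GARCH, Volatility spillovers, Spectral methods, Computational lower bounds.\\
\textbf{JEL classifications:} C32, C55, C58.

\section{Introduction}

Multivariate GARCH models are most needed for large portfolios, where the number of assets $p$ is a sizeable fraction of the number of observations $T$. The $\lambda$-GARCH model of Hetland, Pedersen and Rahbek (2023) has constant eigenvectors, and conditional eigenvalues that follow a GARCH recursion with spillovers. To make it usable in large systems, Hetland (2020) introduced the spectral targeting estimator (STE), which takes the eigenvectors from the sample covariance matrix and then fits one equation at a time. His theory holds $p$ fixed and requires distinct unconditional eigenvalues. He leaves open the case where $p$ is comparable to $T$, and suggests shrinkage for it.

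In this paper we construct a feasible estimator for that regime, the propagated spectral targeting (PST) estimator. It requires that every component be linked, through a chain of spillovers, to a component with an isolated unconditional eigenvalue. For $T\ge Cp$ it estimates every eigenvector with error $O(\sqrt{p/T})$ (Theorem \ref{thm:main}), which is optimal (Theorem \ref{thm:minimax}). A second step gives the spillover matrix and the conditional covariances (Theorem \ref{thm:forecast}). Shrinkage cannot achieve this, because the sample eigenvectors are useless until $T$ is nearly of order $p^2$ (Theorem \ref{thm:ste}).

The spillovers are what makes this possible. They add up to $p(p-1)$ parameters, but they also let a known component reveal the dates on which its neighbours are volatile. A covariance matrix weighted towards those dates has the neighbours in its leading eigenspace. For spillovers of size $s$ this works once $T\ge Cp/s^2$. Polynomials of low degree fail below $\min(p/s^2,p^2)$, up to logarithms (Theorem \ref{thm:lowdeg}). In particular they face a quadratic barrier in the model without spillovers.

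The main difficulty is that a chain may have length $p$. Fresh data cannot be spent on each link, and an error that grew by a constant factor per link would be fatal. We prove that the weighted covariance matrices are diagonal in the true basis up to $O(\sqrt{p/T})$, \emph{uniformly over all instruments} (Lemma \ref{lem:uniform}). Thus the error bound for a link does not inherit the error of the previous link.

Weighting by functions of past returns was used for fixed $p$ by Fan, Wang and Yao (2008) and, through autocorrelations of cross-products, by Boswijk and van der Weide (2011). For $p$ proportional to $T$, Engle, Ledoit and Wolf (2019) and Ding and Zheng (2024) estimate the unconditional target of models with scalar covariance or correlation dynamics. The closest results on eigenvectors come from independent component analysis. For iid data with more than eight moments, Auddy and Yuan (2025) show that order $p$ observations suffice statistically, while their feasible estimator needs order $p^2$, as do low-degree polynomials up to logarithms. (The nearly linear bound stated earlier by Vempala and Xiao (2015) is hard to reconcile with this, and we do not use it.) Bi et al.\ (2026) reach order $p\log p$ for Gaussian sources observed in about $\log p$ given environments with well separated variances. Here no environments are given, and the components are heavy tailed and dependent both serially and mutually. To our knowledge, no feasible estimator of the full eigenbasis of an orthogonal GARCH model was known to work with $T$ proportional to $p$. The general idea that recovery can spread from a seed is familiar from spatial coupling in compressed sensing (Krzakala et al., 2012).

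Section \ref{sec:model} sets out the model and Section \ref{sec:est} the estimator. Section \ref{sec:large} states its properties, Section \ref{sec:comp} gives the three lower bounds, and Section \ref{sec:concl} discusses what remains open. The appendices contain the proofs.

\subsection{Notation}
We write $|x|$ for the Euclidean norm, $\|M\|$ and $\|M\|_F$ for the operator and Frobenius norms, and $\|\xi\|_q$ for the $L^q$ norm. A prime denotes transposition and $\odot$ the Hadamard product. The vectors $e_i$ form the standard basis, and $\one$ is the vector of ones. The matrix $\off(M)$ is $M$ with its diagonal set to zero. Further, $x\wedge y=\min(x,y)$ and $x_+=\max(x,0)$. The positive constants $c,C$ may change from line to line. They depend only on the numbers $K,q,\gamma$ introduced below.

\section{The $\lambda$-GARCH model}\label{sec:model}

The returns $X_t\in\mathbb R^p$ satisfy
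\begin{equation}
X_t=V\Lambda_t^{1/2}Z_t,\qquad \Lambda_t=\diag(\lambda_t),\qquad
\lambda_t=W+AY_{t-1}^{\odot2}+B\lambda_{t-1},\qquad Y_t=V'X_t .
\end{equation}
Here $V=(V_1,\dots,V_p)$ is orthogonal, $W$ has positive entries, $A$ and $B=\diag(b_1,\dots,b_p)$ have nonnegative entries, and the $Z_t$ are iid with mean zero and identity covariance. The conditional covariance matrix is $H_t=V\Lambda_tV'$. We observe $X_1,\dots,X_T$ from the causal, covariance stationary solution. Its covariance matrix is $H=V\Lambda V'$, where $\Lambda=\diag(\lambda_1,\dots,\lambda_p)=E\Lambda_t$.

The unconditional eigenvalues may have very different sizes, so we standardize. Put $U_t=\Lambda^{-1/2}Y_t$, $h_t=\Lambda^{-1}\lambda_t$ and $\bar A=\Lambda^{-1}A\Lambda$. Then
\begin{equation}\label{eq:std}
u_{i,t}=h_{i,t}^{1/2}z_{i,t},\qquad h_t-\one=\bar A(U_{t-1}^{\odot2}-\one)+B(h_{t-1}-\one).
\end{equation}
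For $i\ne j$, the entry $\bar a_{ij}$ measures the spillover from component $j$ to component $i$.

\section{Propagated spectral targeting estimation}\label{sec:est}

Like the STE, the estimator has a moment step for the eigenvectors and an equation-by-equation step for the dynamics. Its inputs are a small constant $\gamma>0$ and the order of magnitude $s\in(0,1]$ of the spillovers.

\subsection{The moment estimator}
Let $\hat H=T^{-1}\sum_tX_tX_t'$, $\tilde X_t=\hat H^{-1/2}X_t$ and $g(y)=1-e^{-y^2/2}$. For a unit vector $v$, define
\begin{equation}
M^{\pm}(v)=\frac1T\sum_{t=2}^{T-1}g(v'\tilde X_{t\mp1})\,(\tilde X_t\tilde X_t'-I_p).
\end{equation}
If $v$ is close to $V_i$, then $M^+(v)$ detects the components that receive spillovers from $i$, and $M^-(v)$ detects those that send spillovers to $i$. Several neighbours may produce the same eigenvalue. The following two routines separate them.

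\medskip\noindent
$\Split(\mathcal E)$, for a subspace $\mathcal E$. If $\dim\mathcal E\le1$, return an orthonormal basis of it. Otherwise let the columns of $F$ be an orthonormal basis, and put $x_t=F'\tilde X_t$. Let $\hat G$ maximize the quadratic form
\begin{equation}\label{eq:form}
\hat{\mathcal K}(G)=\frac1T\sum_{t=1}^Te^{-|x_t|^2/2}(x_t'Gx_t)^2
\end{equation}
over symmetric $G$ with trace zero and $\|G\|_F=1$. Divide the eigenvalues of $\hat G$ at their largest gap. This divides $\mathcal E$ into two subspaces. Apply $\Split$ to both.

\medskip\noindent
$\Extract(M,\theta)$, for a symmetric matrix $M$. Delete the eigenvalues of $M$ from $[\theta/4,3\theta/4]$, and let $x_0$ be the midpoint of the longest remaining interval. Apply $\Split$ to the span of the eigenvectors of $M$ with eigenvalues above $x_0$.

\medskip
The estimator builds a list of unit vectors.
\begin{enumerate}
\item Start with the eigenvectors of $\hat H$ whose log-eigenvalue is at distance at least $\gamma$ from all other log-eigenvalues.
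\item Take an unused vector $v$ from the list. Its candidates are the vectors returned by $\Extract(M^+(v),\gamma s)$ and $\Extract(M^-(v),\gamma s)$.
\item Consider each candidate $x$ in turn. Discard it if its inner product with some listed vector exceeds $1/2$ in absolute value. Otherwise append the vector in $\Extract(M^+(x),\gamma)$ that has the largest absolute inner product with $x$.
\item Return to step 2 until all listed vectors are used or the list has $p$ members.
\end{enumerate}

\begin{remark}[Origin of the splitting routine]
$\Split$ combines fourth order eigenmatrices (Cardoso, 1990), Gaussian damping (Anderson et al., 2015) and division at the largest gap (Vempala and Xiao, 2015). It will only be applied to subspaces of bounded dimension.
\end{remark}

\subsection{The equation-by-equation estimator}
To estimate the dynamics, compute $\hat H$ and the list $\hat V=(\hat V_1,\dots,\hat V_p)$ from the first half of the sample. Put $\ell=\lceil\log^2T\rceil$ and $r_{j,t}=(\hat V_j'\tilde X_t)^2\wedge T^{1/4}$. Let $\phi_t$ collect the constant $1$ and the $r_{j,t-k}$ with $j\le p$ and $1\le k\le\ell$. For each $i$, let $\hat\beta_i$ minimize
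\[
\sum_{T/2+2\ell<t\le T}(r_{i,t}-\beta'\phi_t)^2
\]
over nonnegative $\beta$ whose entries sum to one. This convex constraint is variance targeting in the ARCH($\infty$) form of \eqref{eq:std}. Let $\hat a_{ij}$ be the coefficient of $r_{j,t-1}$ in $\hat\beta_i$, and let $\tilde V$ be an orthogonal matrix nearest to $\hat V$ in Frobenius norm. The forecast is
\begin{equation}\label{eq:forecast}
\hat H_t=\hat H^{1/2}\,\tilde V\diag(\hat\beta_1'\phi_t,\dots,\hat\beta_p'\phi_t)\tilde V'\,\hat H^{1/2}.
\end{equation}

\section{Large-sample properties}\label{sec:large}

Fix an integer $K\ge2$ and a number $q>2$, and put $\rho=1-1/K$. All parameters, and the number $s$, may vary with $p$ and $T$. The first two assumptions concern the innovations and the stability of the recursion.

\begin{assumption}\label{a:innov}
The coordinates of $Z_t$ are independent, and $z_{i,t}=\tau_{i,t}^{1/2}\zeta_{i,t}$ with $\zeta_{i,t}$ standard normal and $\tau_{i,t}>0$ independent of it. Moreover $E\tau_{i,t}=1$ and $\|z_{i,t}^2\|_q\le K$.
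\end{assumption}

\begin{assumption}\label{a:stab}
For all $i$, $\|\bar a_{ii}z_{i,t}^2+b_i\|_q+\sum_{j\ne i}\bar a_{ij}\|z_{j,t}^2\|_q\le\rho$. For all $k\ge1$, $\|(\bar A+B)^k\|\le K\rho^k$.
\end{assumption}

Call the index $i$ \emph{inactive} if row $i$ and column $i$ of $A$ vanish, and \emph{active} otherwise. The other two assumptions give identification and fix the scale of the spillovers.

\begin{assumption}\label{a:ident}
Every active $i$ has $\bar a_{ii}\ge1/K$. Any two rows of $\bar A$ with distinct active indices are at Euclidean distance at least $1/K$.
\end{assumption}

\begin{assumption}\label{a:spill}
All row and column sums of $\off(\bar A)$ are at most $Ks$.
\end{assumption}

The \emph{spillover network} is the undirected graph that joins $i\ne j$ when $\max(\bar a_{ij},\bar a_{ji})\ge s$. An index $i$ is an \emph{anchor} if $|\log(\lambda_i/\lambda_j)|\ge1/K$ for all $j\ne i$. An index is \emph{reachable} if its connected component contains an anchor. In a connected network with one anchor, every index is reachable.

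\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:innov}--\ref{a:spill} hold, and let $0<\gamma\le\gamma_0(K,q)$. If $Cp/s^2\le T\le p^K$, the following holds with probability at least $1-Cp^{-c}$. After changes of sign, the list can be labelled $(\hat V_i:i\in\hat I)$, where $\hat I\subset\{1,\dots,p\}$ contains every reachable index and
\[
\max_{i\in\hat I}|\hat V_i-V_i|\le C\sqrt{p/T}.
\]
The computation takes $O(p)$ eigendecompositions of matrices of size $O(p)$, and $O(Tp^3)$ further operations.
\end{theorem}

Assumption \ref{a:innov} covers Gaussian innovations and Student innovations with more than four degrees of freedom. Assumption \ref{a:stab} gives the returns $2q$ moments, and $2q$ may be arbitrarily close to the four that Hetland (2020) needs for asymptotic normality with fixed $p$. A condition like Assumption \ref{a:ident} is needed because Gaussian components with the same conditional variance need not be identified. For constant $s$, Assumption \ref{a:spill} only bounds the total spillover sent by each component. The matrix $A$ may have any number of small entries in addition to the edges. There is no condition on $V$, on the condition number of $H$, on the eigenvalue gaps away from the anchors, or on the diameter of the network.

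We evaluate a forecast rule by its out-of-sample risk per asset,
\[
\mathcal R=\frac1pE^*\big\|H^{-1/2}(\hat H_t-H_t)H^{-1/2}\big\|_F^2 .
\]
Here $E^*$ averages over an independent copy of the process, with the estimates held fixed. The constant forecast $H$ has risk $\mathcal R_0=p^{-1}\sum_i\Var(h_{i,t})$, which is at least $2/K^2$ if all indices are active.

\begin{theorem}\label{thm:forecast}
Under the conditions of Theorem \ref{thm:main}, suppose that every index is reachable. With probability at least $1-Cp^{-c}$, and with the labelling of that theorem, the coefficients $\hat a_{ij}$ and the forecast \eqref{eq:forecast} satisfy
\[
\max_i\sum_j(\hat a_{ij}-\bar a_{ij})^2+\mathcal R\le C\Big(\frac pT+T^{-c}\Big).
\]
\end{theorem}

For fixed $s$, the eigenvectors, the spillovers and the forecasts are therefore consistent as soon as $p/T\to0$, however slowly.

\section{Comparison with other estimators}\label{sec:comp}

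\subsection{Spectral targeting and shrinkage}
Let $\hat v_1,\dots,\hat v_p$ be the eigenvectors of $\hat H$. Every STE forecast has these eigenvectors. This remains so if the second step is changed, or if the sample eigenvalues are shrunk as in Ledoit and Wolf (2012).

\begin{theorem}\label{thm:ste}
Let Assumptions \ref{a:innov} and \ref{a:stab} hold. Suppose that all $\lambda_i\ge1/K$, that at most $K$ of them exceed $K$, and that $Cp\le T\le p^K$. With probability at least $1-Cp^{-c}$,
\[
\frac1p\sum_{l=1}^p\max_i|\hat v_l'V_i|\le C\frac{\sqrt{T\log p}}p,
\]
and every forecast rule with eigenvectors $\hat v_1,\dots,\hat v_p$ has $\mathcal R\ge\mathcal R_0-C\sqrt{T\log p}/p$.
\end{theorem}

\subsection{Arbitrary estimators}
Let $d(\hat V,V)$ be the minimum of $\max_i|\hat V_i-V_i|$ over permutations and sign changes of the columns of $\hat V$. The rate in Theorem \ref{thm:main} cannot be improved, even if the dynamics are known.

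\begin{theorem}\label{thm:minimax}
Let the innovations be Gaussian. Fix $(W,A,B)$ satisfying Assumption \ref{a:stab}, with all $\lambda_i\in[1/K,K]$. For $p\ge C$, every estimator satisfies
\[
\sup_VP_V\Big(d(\hat V,V)\ge c\big(1\wedge\sqrt{p/T}\big)\Big)\ge\frac12 .
\]
\end{theorem}

\subsection{Low-degree polynomials}
To see whether the requirement $T\ge Cp/s^2$ can be relaxed, consider a single link. Take Gaussian innovations, $\lambda_1=2$ and $\lambda_i=1$ for $i\ge2$, and let $V_1=e_1$ be known. Let $\bar a_{11}=0.05$ and $b_1=0.85$. Under $P_0$ all other entries of $A$ and $B$ vanish. Under $P_1$ we also set $\bar a_{22}=0.05$, $b_2=0.85$ and $\bar a_{21}=s\in[0,0.01]$, and draw $V_2$ uniformly from the unit sphere of $e_1^\perp$. Given $V$, both models satisfy the assumptions with $q=5$ and $K=25$. For $Cp/s^2\le T\le p^K$, the proof of Theorem \ref{thm:main} shows that, with high probability, the PST list has one member under $P_0$ and two under $P_1$.

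\begin{theorem}\label{thm:lowdeg}
Let $p\to\infty$, $T\ge p$ and $D\ge1$, with
\[
D^5(\log T)^2\big(Ts^2+\sqrt T\big)=o(p).
\]
There is a law $\tilde P_1$ at total variation distance $o(1)$ from $P_1$ such that
\[
|E_{\tilde P_1}f-E_{P_0}f|\le o(1)\sqrt{\Var_{P_0}f}
\]
uniformly over $f\in L^2(P_0)$ that are polynomials of degree at most $D$ in the last $p-1$ coordinates of the data. Their coefficients may be arbitrary functions of the first coordinate series.
\end{theorem}

Bounds of this kind are the standard evidence that no polynomial-time algorithm exists (Kunisky, Wein and Bandeira, 2022). They are not a proof of that statement. For polylogarithmic $D$, the bound applies up to $\min(p/s^2,p^2)$ divided by a power of $\log p$.

\section{Extensions and concluding remarks}\label{sec:concl}

A $\lambda$-GARCH model with a connected network and one anchor can be estimated at the optimal rate, by spectral computations, from a constant number of observations per asset. The results determine orders of magnitude only. The constants in the proofs are large, and we make no claim about performance at a particular sample size.

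Three cases are left open. The proof of the uniform bound uses the sign symmetry of the model, which excludes skewed innovations and leverage effects. Assumption \ref{a:spill} excludes a component that drives all other volatilities with non-vanishing weight. Finally, returns without fourth moments would require a robust substitute for $\hat H$.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Adamczak, R., A. Litvak, A. Pajor and N. Tomczak-Jaegermann (2010). Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. \emph{J. Amer. Math. Soc.} 23.

Anderson, J., N. Goyal, A. Nandi and L. Rademacher (2015). Heavy-tailed independent component analysis. arXiv:1509.00727.

Auddy, A. and M. Yuan (2025). Large-dimensional independent component analysis: statistical optimality and computational tractability. \emph{Ann. Statist.}; arXiv:2303.18156.

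Bandeira, A. and R. van Handel (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.} 44.

Bi, Y., Y. Guo, J. Cai, X. Li, Z. Li and V. Calhoun (2026). From quadratic to linear sample complexity in multi-environment independent component analysis. arXiv:2611.06228.

Boswijk, H. P. and R. van der Weide (2011). Method of moments estimation of GO-GARCH models. \emph{J. Econometrics} 163.

Cardoso, J.-F. (1990). Eigen-structure of the fourth-order cumulant tensor with application to the blind source separation problem. \emph{Proc. ICASSP}.

Ding, Y. and X. Zheng (2024). High-dimensional covariance matrices under dynamic volatility models: asymptotics and shrinkage estimation. \emph{Ann. Statist.} 52.

Engle, R., O. Ledoit and M. Wolf (2019). Large dynamic covariance matrices. \emph{J. Bus. Econom. Statist.} 37.

Erd\H os, L., B. Schlein and H.-T. Yau (2009). Local semicircle law and complete delocalization for Wigner random matrices. \emph{Comm. Math. Phys.} 287.

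Fan, J., M. Wang and Q. Yao (2008). Modelling multivariate volatilities via conditionally uncorrelated components. \emph{J. Roy. Statist. Soc. B} 70.

Freedman, D. (1975). On tail probabilities for martingales. \emph{Ann. Probab.} 3.

Greenshtein, E. and Y. Ritov (2004). Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. \emph{Bernoulli} 10.

Hetland, S. (2020). Spectral targeting estimation of $\lambda$-GARCH models. arXiv:2007.02588.

Hetland, S., R. S. Pedersen and A. Rahbek (2023). Dynamic conditional eigenvalue GARCH. \emph{J. Econometrics} 237.

Krzakala, F., M. M\'ezard, F. Sausset, Y. Sun and L. Zdeborov\'a (2012). Statistical-physics-based reconstruction in compressed sensing. \emph{Phys. Rev. X} 2.

Kunisky, D., A. Wein and A. Bandeira (2022). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. In \emph{Mathematical Analysis, its Applications and Computation}, Springer.

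Ledoit, O. and M. Wolf (2012). Nonlinear shrinkage estimation of large-dimensional covariance matrices. \emph{Ann. Statist.} 40.

Mao, C. and A. Wein (2021). Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.

Rudelson, M. and R. Vershynin (2013). Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.} 18.

Tikhomirov, K. (2018). Sample covariance matrices of heavy-tailed distributions. \emph{Int. Math. Res. Not.}

Vempala, S. and Y. Xiao (2015). Max vs min: tensor decomposition and ICA with nearly linear sample complexity. \emph{Proc. COLT}; arXiv:1412.2954.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci.} 102.
\par}

\appendix
\section{Proofs}

Except in Theorems \ref{thm:minimax} and \ref{thm:lowdeg}, we may assume that $p$ and $T/p$ exceed large constants and that $T\le p^K$. Put
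\begin{equation}
\eps=\sqrt{p/T},\qquad L=\log T,\qquad L_0=\log(T/p),\qquad R=\frac1{\eps L_0^4},\qquad r=\frac R{8L_0}.
\end{equation}
Then $1\le r\le R$, and $r^{1-q}\le C\eps$ because $q>2$. Also put
\begin{equation}
S=\frac1T\sum_tU_tU_t',\qquad Q=\hat H^{-1/2}V\Lambda^{1/2},\qquad O=QS^{1/2}.
\end{equation}
Thus $\tilde X_t=QU_t$. Since $Q'Q=S^{-1}$, the matrix $O$ is orthogonal. We say that a vector \emph{estimates $i$ within $\delta$} if it is at distance at most $\delta$ from $Oe_i$ or $-Oe_i$.

Besides textbook inequalities, we use the following results.
\begin{itemize}
\item[(F)] A martingale $M$ started at zero, with increments bounded by $R$ and predictable variation $\langle M\rangle$, satisfies $P(|M_T|>C(\sqrt{vx}+Rx),\ \langle M\rangle_T\le v)\le2e^{-x}$ (Freedman, 1975).
\item[(BH)] Give independent random signs to the entries of a fixed $p\times T$ matrix. Let $\sigma_1$ and $\sigma_2$ be its largest row and column norms, and $\sigma_*$ its largest absolute entry. With probability at least $1-Ce^{-x^2}$, the norm of the result is at most $C(\sigma_1+\sigma_2+\sigma_*(\sqrt{\log p}+x))$. This follows from Theorem 3.1 of Bandeira and van Handel (2016), comparison of signs with Gaussians, and Talagrand's convex concentration inequality.
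\item[(DK)] Let $M,\tilde M$ be symmetric with $\|M-\tilde M\|\le\delta\le\delta_0$, and let $M$ have no eigenvalue in $(x_0-2\delta_0,x_0+2\delta_0)$. Then their spectral projections for $(x_0,\infty)$ have equal rank and differ by at most $\delta/\delta_0$ in norm (Weyl and Davis--Kahan).
\item[(HW)] If $\Pi$ is an orthogonal projection of rank $n$ and $\varsigma$ is a vector of independent signs, then $P(|\Pi\varsigma|^2<n/2)\le2e^{-cn}$ (Rudelson and Vershynin, 2013).
\end{itemize}

\subsection{Proof of Theorem \ref{thm:main}}
We work on the event where the conclusions of Appendix \ref{app:lem} hold. They are uniform in the instrument and in the subspace, so the rest of the argument is deterministic.

Let $\Gamma^\pm$ be as in Lemma \ref{lem:gamma}. Choose $\gamma_0\le1/(2K)$ so small that $\Gamma^+_{jj}\ge\gamma$ for active $j$, and $\max(\Gamma^+_{ji},\Gamma^-_{ji})\ge\gamma s$ for neighbours $i,j$. By the same lemma there is a constant $m$ such that, for each $i$ and each sign, at most $m$ indices $j$ have $\Gamma^\pm_{ji}>\gamma s/8$.

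\medskip\noindent\emph{Claim.} There are constants $c_1,C_1$ with the following property. Let $\theta\in\{\gamma s,\gamma\}$, let the unit vector $v$ estimate $i$ within $\delta$, and suppose $\delta+\eps\le c_1\theta$. Then $\Extract(M^\pm(v),\theta)$ returns one estimate within $C_1\eps/\theta$ for each index in a set $J$. This set consists of active indices and contains every $j$ with $\Gamma^\pm_{ji}\ge\theta$.

\medskip
By Lemma \ref{lem:M}, $\|O'M^\pm(v)O-\diag(d)\|\le C\eps$ and $\max_j|d_j-\Gamma^\pm_{ji}|\le C(\delta+\eps)$. For small $c_1$ these two errors sum to at most $\theta/8$. Hence at most $m$ eigenvalues of $M^\pm(v)$ exceed $\theta/4$, and $x_0$ is at distance at least $\theta/(4m+4)$ from all eigenvalues. Put $J=\{j:d_j>x_0\}$. By (DK), the projection on the selected subspace is within $C\eps/\theta$ of the projection on the span of the $Oe_j$, $j\in J$. The set $J$ contains every $j$ with $\Gamma^\pm_{ji}\ge\theta$, and only indices with $\Gamma^\pm_{ji}>\theta/8$. It therefore has at most $m$ members, all active. Lemma \ref{lem:split} now gives the claim. The constant $C_1$ does not depend on $\delta$.

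By Lemma \ref{lem:white}, the initial list estimates distinct indices, including all anchors, within $C_0\eps$ for a constant $C_0$. Put $C_2=\max(C_0,C_1/\gamma)$. If $\eps/s$ is small enough, then
\[
(C_2+1)\eps\le c_1\gamma s,\qquad C_1\eps/(\gamma s)+\eps\le c_1\gamma,
\]
and both left sides are below $1/10$.

We show by induction that the list always estimates distinct indices within $C_2\eps$. Let $v$ be a listed estimate of $i$. By the claim with $\theta=\gamma s$, every candidate estimates an active index within $C_1\eps/(\gamma s)$, and every neighbour of $i$ occurs among these indices. Since $O$ is orthogonal, a candidate for $j$ is discarded exactly when $j$ is already listed. Otherwise the claim applies to it with $\theta=\gamma$. As $\Gamma^+_{jj}\ge\gamma$, step 3 appends an estimate of $j$ within $C_1\eps/\gamma\le C_2\eps$. This completes the induction.

At termination the listed indices include all anchors and are closed under taking neighbours. The error bound follows from $|Oe_i-V_i|\le C\eps$ (Lemma \ref{lem:white}). At most $3p$ matrices $M^\pm(\cdot)$ are formed, each at cost $O(Tp^2)$, and each call of $\Split$ has dimension at most $m$. \qed

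\subsection{Proof of Theorem \ref{thm:forecast}}
The argument is the usual one for $\ell^1$-constrained least squares (Greenshtein and Ritov, 2004). Condition on a first half for which the previous proof applies, and write $\|\cdot\|_*$ for the $L^2$ norm under $E^*$. We have $\hat V_j'\tilde X_t=(Q'\hat V_j)'U_t$ and $|Q'\hat V_j-e_j|\le C\eps$. By Lemma \ref{lem:mom}(c),
\[
\|r_{j,t}-u_{j,t}^2\|_*\le\Delta:=C\eps+CT^{-(q-2)/8}.
\]
Let $\beta_i^0$ give weight $b_i^{k-1}\bar a_{ij}$ to $r_{j,t-k}$ and the remaining weight to the constant. It is feasible, and \eqref{eq:std} gives $\|\beta_i^{0\prime}\phi_t-h_{i,t}\|_*\le\Delta+C\rho^\ell\le C\Delta$.

Apply Lemma \ref{lem:conc} to $T^{-1/4}$ times each product of two entries of $(r_{i,t},\phi_t)$. With the required probability, all sample second moments are within $T^{-1/5}$ of their means. The sample and population criteria then differ by at most $4T^{-1/5}$ on the feasible set. Hence
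\[
\|r_{i,t}-\hat\beta_i'\phi_t\|_*^2\le\|r_{i,t}-\beta_i^{0\prime}\phi_t\|_*^2+8T^{-1/5}.
\]
By orthogonality we may replace $r_{i,t}$ on both sides by its conditional mean given the past, which is within $\Delta$ of $h_{i,t}$. So $\|\hat\beta_i'\phi_t-h_{i,t}\|_*^2\le C\Delta_1$, where $\Delta_1=\Delta^2+T^{-1/5}$.

Let $\phi_t^0$ be $\phi_t$ with each $r_{j,t-k}$ replaced by $u_{j,t-k}^2$. Then $\|(\hat\beta_i-\beta_i^0)'\phi_t^0\|_*^2\le C\Delta_1$. The left side is at least the mean conditional variance given the innovations up to date $t-2$. By Lemma \ref{lem:mom}(b), this is at least $2\sum_j(\hat a_{ij}-\bar a_{ij})^2$.

Finally, $\|\tilde V-O\|_F\le2\|\hat V-O\|_F\le C\eps\sqrt p$. So $F=Q^{-1}\tilde V$ satisfies $\|F\|\le2$ and $\|F-I\|_F\le C\eps\sqrt p$. With $\hat h_{i,t}=\hat\beta_i'\phi_t$, the norm in the definition of $\mathcal R$ is
\[
\|F\diag(\hat h_t)F'-\diag(h_t)\|_F\le4|\hat h_t-h_t|+3\|(F-I)\diag(h_t)\|_F .
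\]
Its mean square is at most $Cp\Delta_1$. \qed

\subsection{Proof of Theorem \ref{thm:ste}}
We use the method of deleting one row (Erd\H os, Schlein and Yau, 2009). Write $U_{-i,t}$ for $U_t$ without coordinate $i$. We first show that, for all $i$,
\begin{equation}\label{eq:psd}
\frac1T\sum_tu_{i,t}^2U_{-i,t}U_{-i,t}'\succeq cI .
\end{equation}
Since $y^2\ge g(y)$, it suffices to treat the weights $g(u_{i,t})$. The off-diagonal part then has norm at most $C\eps$ by Lemma \ref{lem:uniform}. The diagonal entries are at least $T^{-1}\sum_tg(u_{i,t})g(u_{j,t})$. These averages exceed a positive constant by Lemma \ref{lem:conc}, the bound $h_{i,t}\ge1/K$ and Lemma \ref{lem:ui}. This gives \eqref{eq:psd} with the required probability.

Let $\mu_1\ge\dots\ge\mu_p$ be the eigenvalues of $\hat H$. Delete row and column $i$ from $V'\hat HV$. Let the resulting matrix have eigenvalues $\nu_1\ge\dots\ge\nu_{p-1}$ and eigenvectors $f_k$, so that $\mu_k\ge\nu_k\ge\mu_{k+1}$. Let $\xi$ be the deleted column without its diagonal entry. For $x=V'\hat v_l$, the eigenvalue equation gives $x_if_k'\xi=(\mu_l-\nu_k)f_k'x_{-i}$. Hence, for $l>n$,
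\begin{equation}\label{eq:deloc}
x_i^2\sum_{k=l-n}^{l-1}(f_k'\xi)^2\le(\mu_{l-n}-\mu_l)^2 .
\end{equation}
Condition on everything except the signs $\varsigma$ of $u_{i,1},\dots,u_{i,T}$. These remain independent and uniform by Lemma \ref{lem:mom}(a), while the $f_k$ and the matrix in \eqref{eq:psd} are fixed. The sum in \eqref{eq:deloc} is $|N\varsigma|^2$ for a fixed $n\times T$ matrix $N$. By \eqref{eq:psd} and $\lambda_j\ge1/K$, we have $NN'\succeq(c/T)I$. Apply (HW) to the projection on the row space of $N$, with $n=\lceil C\log p\rceil$. With probability at least $1-1/p$, the sum is at least $cn/T$ for all $i$ and $l$. Since $\mu_{K+1}\le2K$ by Lemma \ref{lem:white},
\[
\sum_l\max_i|\hat v_l'V_i|\le n+K+C\sqrt{T/n}\sum_{l>n+K}(\mu_{l-n}-\mu_l)\le C\sqrt{nT}.
\]

For the second statement, let $F$ have columns $F_l=\mu_l^{1/2}\Lambda^{-1/2}V'\hat v_l$. Then $FF'=S$, so $F'F$ has spectrum in $[1/2,2]$. The matrices $F_lF_l'$ thus have Gram matrix $(F'F)^{\odot2}\succeq I/4$. Let $\Pi$ be the orthogonal projection on their span. This span contains $\Lambda^{-1/2}V'\hat H_tV\Lambda^{-1/2}$ for every rule considered. Put $G_t=\diag(h_t-\one)$, which has mean zero. Then
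\[
p\mathcal R\ge E^*\|(I-\Pi)\diag(h_t)\|_F^2\ge E^*\|(I-\Pi)G_t\|_F^2\ge p\mathcal R_0-4\sum_lE^*(F_l'G_tF_l)^2 .
\]
By Lemma \ref{lem:mom}(c), the $l$th term is at most $C\sum_jF_{jl}^4$. This is bounded for all $l$, and is at most $C\max_j|\hat v_l'V_j|$ for $l>K$. The first statement completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}
Reveal the conditional eigenvalues at date one, whose law does not depend on $V$. For orthogonal $V$ and $\check V$, let $H_t$ and $\check H_t$ be the conditional covariances filtered from the same data and this initial value. Both are at least $K^{-2}I$. The Kullback--Leibler divergence between the two laws is therefore at most $C\sum_tE_V\|H_t-\check H_t\|_F^2$. Now
\[
\|H_t-\check H_t\|_F\le2\|(V-\check V)\Lambda_t\|_F+\sum_{k=1}^{t-1}\|B^{k-1}A\|\,\big|(V'X_{t-k})^{\odot2}-(\check V'X_{t-k})^{\odot2}\big| .
\]
By Lemma \ref{lem:mom}(c), $\|(V_j'X_t)^2-(\check V_j'X_t)^2\|_2\le C|V_j-\check V_j|$. Since $\|B^{k-1}A\|\le C\rho^k$, the divergence is at most $CT\|V-\check V\|_F^2$.

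Choose $e^{cp}$ unit vectors in $e_1^\perp$ at mutual distance at least one. For each of them, take the plane rotation that turns $e_1$ towards it by the angle $\vartheta=c_0(1\wedge\sqrt{p/T})$. For small $c_0$ these matrices are $\sin\vartheta$ apart in $d$, and their pairwise divergences are at most $Cc_0^2p$. Fano's inequality gives the result. \qed

\subsection{Proof of Theorem \ref{thm:lowdeg}}
Under $P_1$ the last $p-1$ coordinates are $x_t=u_{2,t}v+(I-vv')G_t$, with $v$ uniform on the sphere and $G_t$ iid standard Gaussian. Define $\tilde P_1$ by replacing $u_{2,t}$ with its value $y_t$ clipped to $[-T^{1/8},T^{1/8}]$. Since $Eu_{2,t}^{10}\le C$, the total variation distance is at most $CT^{-1/4}$.

Let $\mathcal S$ be the $\sigma$-field generated by the $z_{1,t}$, and let $\mathcal H_\alpha$ denote the orthonormal Hermite polynomials. Expand $f$ in the $\mathcal H_\alpha(x)$. By Cauchy--Schwarz it suffices to show that
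\[
\Xi=\sum_{1\le|\alpha|\le D}E\big[E_{\tilde P_1}(\mathcal H_\alpha(x)\mid\mathcal S)^2\big]\to0,
\]
where $|\alpha|$ is the total degree. We start as in Mao and Wein (2021). Let $\alpha_t$ be the part of $\alpha$ belonging to date $t$, and put $\beta_t=|\alpha_t|$. The Hermite generating function gives
\[
E(\mathcal H_\alpha(x)\mid y,v)=\mathcal H_\beta(y)\prod_t(\beta_t!/\alpha_t!)^{1/2}v^{\alpha_t}.
\]
Let $(\check y,\check v)$ be a copy of $(y,v)$ that is conditionally independent of it given $\mathcal S$. By the multinomial theorem,
\[
\Xi=\sum_{d=1}^DE(v'\check v)^d\;\Xi_d,\qquad \Xi_d=\sum_{|\beta|=d}E\,\mathcal H_\beta(y)\mathcal H_\beta(\check y),\qquad 0\le E(v'\check v)^d\le\Big(\frac d{p-1}\Big)^{d/2}.
\]

We have $|\mathcal H_k(y)|\le(|y|+\sqrt k)^k$ and $D\le T$. On the range of $y$, the polynomial $\mathcal H_\beta$ and its gradient are thus bounded by $T^{Cd}$. There are at most $T^d$ terms in $\Xi_d$. By Lemma \ref{lem:mom}(a), we change $\Xi_d$ by at most one if we build $y,\check y$ from the processes restarted $n=\lceil CD\log T\rceil$ dates earlier. The pair $(y_t,\check y_t)$ is then $n$-dependent.

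Divide the support of $\beta$ into clusters by cutting at each gap longer than $n$. The expectation factorizes over clusters, and by sign symmetry it vanishes unless all $\beta_t$ are even. By H\"older's inequality and the bound on the eighth moment, a cluster of degree $k\ge4$ has a factor of absolute value at most
\[
E(|y_t|+\sqrt k)^{2k}\le(CD)^kT^{k/4-1}.
\]
A cluster of degree two is a single date, with factor $\frac12\|E(y_t^2-1\mid\mathcal S)\|_2^2$. The process $u_2^\circ$ in \eqref{eq:circ} has unit variance and is independent of $\mathcal S$. Moreover $\|y_t^2-(u^\circ_{2,t})^2\|_2\le C(s+T^{-1/4})$. So this factor is at most $C(s^2+T^{-1/2})$.

There are at most $T(n+1)^{k-1}$ clusters of degree $k$. With $\Theta=Ts^2+\sqrt T$, their factors sum in absolute value to at most $(CDn)^k\Theta^{k/2}$. Summing over the at most $2^d$ sequences of cluster degrees gives $\Xi_d\le(CDn)^d\Theta^{d/2}$. Hence
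\[
\Xi\le\sum_{d\ge1}\big(CD^5(\log T)^2\,\Theta/p\big)^{d/2}\to0 .
\]
\qed

\section{Lemmata}\label{app:lem}

Assumptions \ref{a:innov} and \ref{a:stab} are in force throughout. Assumption \ref{a:spill} is used only in Lemma \ref{lem:gamma}, and Assumption \ref{a:ident} only in Lemma \ref{lem:split}. All statements about the sample hold on one event of probability at least $1-Cp^{-c}$.

\subsection{Lemmata for the uniform bound}

\begin{lemma}[Magnitudes]\label{lem:mag}
We have
\[
\max_{j,t}u_{j,t}^2\le T\eps/L^2,\qquad \max_t|U_t|^2\le2T\eps,\qquad \max_j|S_{jj}-1|\le\eps .
\]
For every unit vector $x$, the numbers $\sigma_t=\sum_jx_j^2u_{j,t}^2$ satisfy
\begin{align}
\frac1T\sum_t(\sigma_t-y)_+&\le Cy^{1-q}+\eps &&(y\ge1/2),\label{eq:tail1}\\
\frac1T\sum_t\big((\sigma_t\wedge R)^2-y^2\big)_+&\le Cy^{2-q}+4L_0^{-4} &&(y\ge1).\label{eq:tail2}
\end{align}
\end{lemma}
\begin{proof}
Note that $T\eps=\sqrt{pT}\ge p$. By Markov's inequality and Lemma \ref{lem:mom}(a),(c), the first two bounds fail with probability at most $C(pT)^{1-q/2}L^{2q}$ and $CT^{1-q/2}$.

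Let $y$ be zero or a power of two in $[1/2,T]$. By Lemma \ref{lem:mom}(d), $T^{-1}\sum_t(u_{j,t}^2-y)_+$ is within $\eps$ of its mean, except with probability $Cp^{-q/2}$. There are at most $CpL$ pairs $(j,y)$. The case $y=0$ is the bound on $S_{jj}$. For $y>0$ the mean is at most $Cy^{1-q}$. Monotonicity in $y$ gives \eqref{eq:tail1} for $x=e_j$, the left side being zero for $y>T$. Convexity extends it to every unit $x$.

For $y\le R$, the left side of \eqref{eq:tail2} equals $T^{-1}\int_y^R2w\,\#\{t:\sigma_t>w\}\,dw$, and for $y>R$ it is zero. Use $w\,\#\{t:\sigma_t>w\}\le2\sum_t(\sigma_t-w/2)_+$, then \eqref{eq:tail1} and $R\eps=L_0^{-4}$.
\end{proof}

The next lemma is the central estimate. For iid vectors and constant weights, a bound of this order under more than four moments is due to Tikhomirov (2018). The division into a bounded part and a peak part is standard in that literature (Adamczak et al., 2010).

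\begin{lemma}[Uniform near-diagonality]\label{lem:uniform}
We have $\|S-I\|\le C\eps$. Moreover,
\[
\Big\|\frac1T\sum_tf_t\off(U_tU_t')\Big\|\le C\eps
\]
holds simultaneously for the following weights:
\begin{itemize}
\item[(i)] $f_t=1$, and $f_t=g(u_{i,t})$ for each $i$;
\item[(ii)] $f_t=g(v'U_{t\mp1})$ for $1<t<T$ and $f_1=f_T=0$, for either sign and every $|v|\le2$.
\end{itemize}
\end{lemma}
\begin{proof}
Condition on magnitudes $|u_{j,t}|$ that satisfy Lemma \ref{lem:mag}. The signs are then independent and uniform, and all expectations in this proof refer to them. Fix a $1/4$-net of the unit sphere with at most $9^p$ points. The norm of a symmetric matrix $M$ is at most twice the maximum of $|x'Mx|$ over the net. For $x$ in the net we have $E(x'U_t)^2=\sigma_t$, so
\[
x'\off(U_tU_t')x=\xi_t+\pi_t-E\pi_t,
\]
where $\pi_t=((x'U_t)^2-R)_+$ and $\xi_t$ is $(x'U_t)^2\wedge R$ minus its mean.

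\emph{The peak part.} We show that $\sum_t(\pi_t+E\pi_t)\le CT\eps$ for all $x$ in the net. Since $0\le f_t\le1$, this handles all weights at once. Write $U_t=U_t^{\le}+U_t^{>}$, where $U_t^{\le}$ keeps the entries with $u_{j,t}^2\le r$. Then
\[
\pi_t\le\omega_t+2(x'U_t^>)^2,\qquad \omega_t=\big(2(x'U_t^\le)^2-R\big)_+ .
\]
The variable $x'U_t^\le$ is a sum of weighted signs with variance at most $r$, so $E\exp((x'U_t^\le)^2/(4r))\le\sqrt2$. Consequently
\[
Ee^{\omega_t/(8r)}\le1+\sqrt2\,e^{-R/(8r)}=1+\sqrt2\,p/T .
\]
This gives $\sum_tE\omega_t\le12rp$. By independence over $t$ it also gives $\sum_t\omega_t\le40rp$ on the whole net, except with probability $9^pe^{(\sqrt2-5)p}\le e^{-p}$. Here $rp\le T\eps$.

Consider the matrix $U^>$ with columns $U_t^>$. Its $j$th squared row norm is at most $2\sum_t(u_{j,t}^2-r/2)_+\le CT\eps$, by \eqref{eq:tail1} and $r^{1-q}\le C\eps$. This bounds $\sum_tE(x'U_t^>)^2$. Its squared column norms are at most $2T\eps$, and its squared entries are at most $T\eps/L^2$. By (BH), $\sum_t(x'U_t^>)^2\le\|U^>\|^2\le CT\eps$, except with probability $Ce^{-L^2}$.

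\emph{The bounded part, case (i).} The $\xi_t$ are independent and centred, with $|\xi_t|\le R$ and $E\xi_t^2\le3(\sigma_t\wedge R)^2$. By \eqref{eq:tail2} with $y=1$, their variances sum to at most $CT$. The weights in (i) are fixed by the conditioning. By (F) and a union bound, $|\sum_tf_t\xi_t|\le C(\sqrt{pT}+Rp)\le CT\eps$ for all these weights and all $x$ in the net, except with probability $e^{-p}$. This proves case (i). With Lemma \ref{lem:mag} it gives $\|S-I\|\le C\eps\le1/2$.

\emph{The bounded part, case (ii).} For $0\le k\le k_*=\lceil\log_2(T/p)\rceil$, take a $2^{1-k}$-net of the ball $|v|\le2$ with at most $(3\cdot2^k)^p$ points. For $k=0$ take $\{0\}$. Let $v_k$ be a nearest point to $v$ in the $k$th net, and put
\[
\varphi_t=g(v_k'U_{t\mp1})-g(v_{k-1}'U_{t\mp1}).
\]
For fixed $(x,v_k,v_{k-1})$, the sum $\sum_t\varphi_t\xi_t$ is a martingale. Time runs forwards for the lag and backwards for the lead. We have $|\varphi_t|\le1$, and $\sum_t\varphi_t^2\le CT4^{-k}$ when $\|S\|\le2$, because $g$ is $1$-Lipschitz. On that event, \eqref{eq:tail2} with $y=2^{k/2}$ bounds the predictable variation by
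\[
3y^2\sum_t\varphi_t^2+3\sum_t\big((\sigma_t\wedge R)^2-y^2\big)_+\le CT\big(2^{-ck}+L_0^{-4}\big).
\]
At level $k\ge1$ there are at most $e^{Ckp}$ choices of $(x,v_k,v_{k-1})$ and of the sign. By (F), outside an event of probability $e^{-kp}$, all of them satisfy
\[
\Big|\sum_t\varphi_t\xi_t\Big|\le C\sqrt{kpT}\,\big(2^{-ck}+L_0^{-2}\big)+CRkp
\]
whenever $\|S\|\le2$. Since $k_*\le CL_0$ and $Rp=T\eps L_0^{-4}$, these bounds sum to at most $CT\eps$. The initial term vanishes because $g(0)=0$. Replacing $v_{k_*}$ by $v$ changes the sum by at most $R\sum_t|(v-v_{k_*})'U_t|\le CRT2^{-k_*}\le CT\eps$.
\end{proof}

\subsection{Lemmata for the propagation}

\begin{lemma}[Visibility of spillovers]\label{lem:gamma}
Put $\Gamma^\pm_{ji}=E[g(u_{i,t\mp1})(u_{j,t}^2-1)]$. With constants depending only on $K$ and $q$,
\[
\Gamma^+_{ji}\ge c\,\bar a_{ji},\qquad \Gamma^-_{ji}\ge c\,\bar a_{ij},\qquad \sum_{j\ne i}(\Gamma^\pm_{ji})^2\le Cs^2 .
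\]
If $j$ is inactive, then $\Gamma^\pm_{ji}=0$.
\end{lemma}
\begin{proof}
An inactive component is iid and independent of the others, which gives the last statement. By Lemma \ref{lem:mom}(b),
\[
\Gamma^\pm_{ji}=\sum_{k\ge0}\sum_l(\Psi_k)_{jl}\,E[g(u_{i,t\mp1})\eta_{l,t-k}].
\]
Given all other innovations, $h_{l,t-k}$ is fixed and $g(u_{i,t\mp1})$ is a nondecreasing function of $z_{l,t-k}^2$. So every term is nonnegative. Keeping one term gives
\[
\Gamma^+_{ji}\ge\bar a_{ji}E[g(u_{i,t})\eta_{i,t}],\qquad \Gamma^-_{ji}\ge E[g(u_{i,t+1})\eta_{j,t}].
\]
In the second expectation write $z=z_{j,t}$ and $u=u_{i,t+1}$. Let $\check u$ be the value of $u$ when $z$ is replaced by an independent copy $\check z$. Then $u^2-\check u^2=\bar a_{ij}h_{j,t}z_{i,t+1}^2(z^2-\check z^2)$. By the mean value theorem,
\[
E[g(u)\eta_{j,t}]=\tfrac12E\big[h_{j,t}(g(u)-g(\check u))(z^2-\check z^2)\big]
\ge\tfrac14\bar a_{ij}E\big[h_{j,t}^2z_{i,t+1}^2(z^2-\check z^2)^2e^{-(u^2+\check u^2)/2}\big].
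\]
The factor before the exponential has mean at least $4$ and bounded $L^{q/2}$ norm. Lemma \ref{lem:ui} gives the lower bound $c\,\bar a_{ij}$. The same computation, with $u^2-\check u^2=h_{i,t}(z^2-\check z^2)$, gives $E[g(u_{i,t})\eta_{i,t}]\ge c$.

For the upper bound, let $u_i^\circ$ be the GARCH(1,1) process with unit variance, coefficients $(\bar a_{ii},b_i)$ and innovations $z_{i,t}$. Its conditional variance $h_i^\circ$ satisfies
\[
h_{i,t+1}-h^\circ_{i,t+1}=(\bar a_{ii}z_{i,t}^2+b_i)(h_{i,t}-h^\circ_{i,t})+\sum_{j\ne i}\bar a_{ij}(u_{j,t}^2-1).
\]
Assumptions \ref{a:stab} and \ref{a:spill} therefore give
\begin{equation}\label{eq:circ}
\|u_{i,t}^2-(u^\circ_{i,t})^2\|_2\le Cs .
\end{equation}
Let $x$ be a unit vector with $x_i=0$. By \eqref{eq:circ} and Lemma \ref{lem:mom}(c), replacing $g(u_{i,t\mp1})$ by $g^\circ=g(u^\circ_{i,t\mp1})$ changes $\sum_jx_j\Gamma^\pm_{ji}$ by at most $Cs$. The variable $g^\circ$ is uncorrelated with every $\eta_{l,t}$, $l\ne i$. What remains is thus at most $C\sum_k|x'\Psi_ke_i|$ in absolute value. Let $\Psi_k^\circ$ be the diagonal matrix obtained from $\Psi_k$ by replacing $\bar A$ with its diagonal. Then $x'\Psi_k^\circ e_i=0$. Since $\|\off(\bar A)\|\le Ks$, telescoping gives $\|\Psi_k-\Psi_k^\circ\|\le Csk\rho^k$. Hence $|\sum_jx_j\Gamma^\pm_{ji}|\le Cs$.
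\end{proof}

\begin{lemma}[Whitening and anchors]\label{lem:white}
Order the $\lambda_l$ and the eigenvalues $\mu_l$ of $\hat H$ decreasingly. Then $|\log(\mu_l/\lambda_l)|\le C\eps$ and $|Oe_l-V_l|\le C\eps$ for all $l$. If $\gamma\le1/(2K)$, the initial list estimates distinct indices, including every anchor, within $C\eps$.
\end{lemma}
\begin{proof}
Lemma \ref{lem:uniform} gives $(1-C\eps)H\preceq\hat H\preceq(1+C\eps)H$, which proves the first bound. Next,
\[
\lambda_j^{-1/2}\hat H^{-1/2}(\hat H-\lambda_jI)V_j=Q(S-I)e_j .
\]
Taking norms,
\begin{equation}\label{eq:resid}
\sum_l\frac{(\mu_l-\lambda_j)^2}{\mu_l\lambda_j}(\hat v_l'V_j)^2\le C\eps^2 .
\end{equation}
We have $Qe_j=\lambda_j^{1/2}\hat H^{-1/2}V_j$ and $|1-\sqrt{\lambda/\mu}|\le|\mu-\lambda|/\sqrt{\mu\lambda}$. So $|Qe_j-V_j|\le C\eps$, and $\|Q-O\|\le C\eps$ gives the second bound. If $\hat v_j$ is in the initial list, all coefficients in \eqref{eq:resid} with $l\ne j$ are at least $\gamma^2/4$. Hence $\hat v_j$ is within $C\eps$ of $\pm V_j$. By the first bound, every anchor is selected.
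\end{proof}

\begin{lemma}[The weighted matrices]\label{lem:M}
For a unit vector $v$ put $d_j=T^{-1}\sum_{t=2}^{T-1}g(v'QU_{t\mp1})(u_{j,t}^2-1)$. Then $\|O'M^\pm(v)O-\diag(d)\|\le C\eps$. If $v$ estimates $i$ within $\delta$, then $\max_j|d_j-\Gamma^\pm_{ji}|\le C(\delta+\eps)$.
\end{lemma}
\begin{proof}
Since $O'\tilde X_t=S^{-1/2}U_t$ and $|Q'v|\le2$, the first statement follows from Lemma \ref{lem:uniform}.

For the second, replace $u_{j,t}^2$ by $u_{j,t}^2\wedge R$ in both $d_j$ and $\Gamma^\pm_{ji}$. By \eqref{eq:tail1} and $R^{1-q}\le C\eps$, this changes each by at most $C\eps$. Next, $Q'v$ is within $C(\delta+\eps)$ of $\pm e_i$, and $g$ is even and $1$-Lipschitz. By Cauchy--Schwarz, $\|S\|\le2$ and \eqref{eq:tail2} with $y=1$, replacing the weight by $g(u_{i,t\mp1})$ costs at most $C(\delta+\eps)$. The $2p^2$ remaining averages do not involve $v$. By Lemma \ref{lem:conc} they are within $CL^4/\sqrt T\le\eps$ of their means.
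\end{proof}

\begin{lemma}[Splitting]\label{lem:split}
Fix $m$, and let the constants depend on it. Let $J$ be a set of at most $m$ active indices. Suppose the projection on $\mathcal E$ is within $\delta$ of the projection on the span of the $Oe_j$, $j\in J$, where $\delta+\eps\le c$. Then $\Split(\mathcal E)$ returns one estimate within $C(\delta+\eps)$ for each $j\in J$.
\end{lemma}
\begin{proof}
The case $|J|\le1$ is immediate. Otherwise let $E_J$ have columns $e_j$, $j\in J$. The routine does not depend on the basis $F$, so we choose it with $\|F-OE_J\|\le2\delta$. Then $\|Q'F-E_J\|\le C(\delta+\eps)$, and $\|S\|\le2$ gives
\[
\frac1T\sum_t|x_t-E_J'U_t|\le C(\delta+\eps).
\]
The coefficients of \eqref{eq:form} are averages of bounded Lipschitz functions of $x_t$. There are polynomially many sets $J$, so Lemma \ref{lem:conc} applies to all of them. Hence $\hat{\mathcal K}$ is within $C(\delta+\eps)$, in operator norm, of the form
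\[
\mathcal K(G)=E\big[e^{-|u|^2/2}(u'Gu)^2\big],\qquad u=E_J'U_t .
\]

Regard $\mathcal K$ as an operator on symmetric matrices of trace zero. By sign symmetry it preserves the diagonal matrices, and each $G_{jk}=(e_je_k'+e_ke_j')/\sqrt2$ with $j\ne k$ is an eigenvector. We compare $G_{jk}$ with the diagonal matrix $G^\circ_{jk}=(e_je_j'-e_ke_k')/\sqrt2$. Given the variables $\kappa_l=h_{l,t}\tau_{l,t}$, the vector $u$ is Gaussian with independent coordinates of variances $\kappa_l$. Multiplying its density by $e^{-|u|^2/2}$ changes the variances to $D_l=\kappa_l/(1+\kappa_l)$, and the total mass to $w=\prod_{l\in J}(1+\kappa_l)^{-1/2}$. Therefore
\[
\mathcal K(G_{jk})=2E[wD_jD_k],\qquad \mathcal K(G^\circ_{jk})=\tfrac12E\big[w(3D_j^2+3D_k^2-2D_jD_k)\big],
\]
and
\[
\mathcal K(G^\circ_{jk})-\mathcal K(G_{jk})=\tfrac32E[w(D_j-D_k)^2]\ge E\big[(\kappa_j-\kappa_k)^2e^{-3\sum_{l\in J}\kappa_l}\big].
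\]
By Jensen's inequality, Lemma \ref{lem:mom}(b) and Assumption \ref{a:ident},
\[
E(\kappa_j-\kappa_k)^2\ge E(h_{j,t}-h_{k,t})^2\ge2\sum_l(\bar a_{jl}-\bar a_{kl})^2\ge2/K^2 .
\]
By Lemma \ref{lem:ui}, the largest eigenvalue of $\mathcal K$ thus exceeds all its eigenvalues on off-diagonal matrices by at least $c$.

Project the eigenvalue equation for $\hat G$ on the off-diagonal matrices. This gives $\|\off(\hat G)\|_F\le C(\delta+\eps)$. Since $\hat G$ has trace zero and unit Frobenius norm, its largest eigenvalue gap is at least $m^{-3/2}$. By (DK), the two resulting subspaces satisfy the hypothesis of the lemma for the two parts of a nontrivial partition of $J$, with $C(\delta+\eps)$ in place of $\delta$. The recursion has depth less than $m$.
\end{proof}

\section{Stationarity, dependence and moments}

Let $U_t^{(n)}$ be the value of $U_t$ obtained by restarting \eqref{eq:std} from $h_{t-n}=\one$. It depends only on $Z_{t-n},\dots,Z_t$. Put $\eta_{i,t}=h_{i,t}(z_{i,t}^2-1)$.

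\begin{lemma}[Moments and dependence]\label{lem:mom}
Under Assumptions \ref{a:innov} and \ref{a:stab}:
\begin{itemize}
\item[(a)] Each $h_{i,t}$ is a nondecreasing function of the past squared innovations. The signs of the $u_{i,t}$ are independent, uniform and independent of all magnitudes. Moreover $h_{i,t}\ge1/K$, $\|u_{i,t}^2\|_q\le C$, and
\[
E(u_{i,t}-u_{i,t}^{(n)})^2\le\|u_{i,t}^2-(u_{i,t}^{(n)})^2\|_q\le C\rho^n .
\]
\item[(b)] The $\eta_{i,t}$, ordered by $t$ and then by $i$, are martingale differences with $E\eta_{i,t}^2\ge2$ and $\|\eta_{i,t}\|_q\le C$. With $\Psi_0=I$ and $\Psi_k=(\bar A+B)^{k-1}\bar A$,
\[
U_t^{\odot2}-\one=\sum_{k\ge0}\Psi_k\eta_{t-k},\qquad h_t-\one=\sum_{k\ge1}\Psi_k\eta_{t-k}.
\]
\item[(c)] Each of $\|x'(U_t^{\odot2}-\one)\|_q$, $\|x'(h_t-\one)\|_q$ and $\|x'U_t\|_{2q}$ is at most $C|x|$.
\item[(d)] If $f$ is $1$-Lipschitz, then $\|\sum_{t\le T}(f(u_{i,t}^2)-Ef(u_{i,t}^2))\|_q\le C\sqrt T$.
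\end{itemize}
\end{lemma}
\begin{proof}
Write $h_{t+1}=\bar W+\mathcal A_th_t$, where $\mathcal A_t=\bar A\diag(Z_t^{\odot2})+B$ and $\bar W=(I-\bar A-B)\one$ has entries in $[1/K,1]$. For a random vector $x$ independent of $Z_t$, Assumption \ref{a:stab} gives $\max_i\|(\mathcal A_tx)_i\|_q\le\rho\max_i\|x_i\|_q$. Iterating this contraction and using the symmetry of the innovations proves (a). Part (b) follows from $h_{t+1}-\one=\bar A\eta_t+(\bar A+B)(h_t-\one)$, together with $Eh_{i,t}^2\ge1$ and $\Var(z_{i,t}^2)=3E\tau_{i,t}^2-1\ge2$. Part (c) follows from Burkholder's inequality, $\|\sum_k\xi_k\|_{q}^2\le C\sum_k\|\xi_k\|_{q}^2$ for martingale differences, applied with exponents $q$ and $2q$.

For (d) we argue as in Wu (2005). Let $E_t$ denote conditioning on the innovations up to date $t$. By (a), $\|(E_{t-k}-E_{t-k-1})f(u_{i,t}^2)\|_q\le C\rho^k$. For each $k\ge0$ these variables are martingale differences in $t$. Apply Burkholder's inequality and sum over $k$.
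\end{proof}

\begin{lemma}[Averages of bounded functions]\label{lem:conc}
Let $p\le T$ and $\ell=\lceil L^2\rceil$. Let $f$ be a function of $(U_{t-\ell},\dots,U_t)$ with $|f|\le\sqrt T$, Lipschitz constant at most $T$, and $Ef^2\le C$. Its average over between $T/4$ and $T$ consecutive dates $t\ge t_0$ is within $CL^4/\sqrt T$ of its stationary mean, with probability at least $1-Ce^{-cL^2}$. This remains true if $f$ is chosen using the observations before date $t_0-2\ell$.
\end{lemma}
\begin{proof}
Replace every $U_t$ by $U_t^{(\ell)}$. By Lemma \ref{lem:mom}(a) and Markov's inequality, this changes the average, the mean and the $L^2$ norm by at most $1/T$, except with probability $Ce^{-cL^2}$. The new summands are $2\ell$-dependent and independent of the observations before $t_0-2\ell$. Divide them into $2\ell+1$ iid subsequences. By (F) with $x=L^2$, the average of each deviates by at most $C(\sqrt{\ell L^2/T}+\ell L^2/\sqrt T)$.
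\end{proof}

\begin{lemma}[Damping]\label{lem:ui}
Let $\xi,\chi\ge0$ satisfy $E\xi\ge c_0>0$, $\|\xi\|_{q/2}\le C_0$ and $E\chi\le C_0$. Then $E\xi e^{-\chi}$ is bounded below by a positive number depending only on $c_0$, $C_0$ and $q$.
\end{lemma}
\begin{proof}
By the inequalities of H\"older and Markov, $E[\xi;\chi>y]\le C_0(C_0/y)^{1-2/q}$. Choose $y$ so that this is at most $c_0/2$. Then $E\xi e^{-\chi}\ge e^{-y}c_0/2$.
\end{proof}

\end{document}
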